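# The Privacy Cost of Saddle-Point Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Saddle-point methods for off-policy evaluation fit a value function against a critic that searches for Bellman errors. Private versions of these methods usually perturb both players, so their error grows with the dimension of the critic, even though the critic is never published. We show that only published quantities need to be counted. For every Lipschitz convex-concave problem, any $n$ linear summaries of a nearly optimal solution can be released with $(\varepsilon,\delta)$-differential privacy from $m$ records, with excess empirical loss at most $12p\,\mathrm{Reg}(\lceil n/p\rceil)/(m\varepsilon)$. Here $p=\log(e/\delta)$, and $\mathrm{Reg}(T)$ is the sum of the two players' online-learning regrets over $T$ rounds. The result holds in every geometry and needs no smoothness or conditioning. We also prove a population version, and lower bounds that match the dependence on $n$, $m$ and $\varepsilon$ for kernel critics and Lipschitz critics. Finally, we show that gradient perturbation can have constant error on a one-parameter problem where our error is $O(p/(m\varepsilon))$.

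## 1 Introduction

Before a new treatment or advertising policy is deployed, it is often evaluated on records collected under an older one. Each record is the history of one person, so the published evaluation must not reveal much about any single record.

Balle et al. [2016] introduced differential privacy to policy evaluation. Xie, Thomas and Miklau [2019] extended it to the off-policy setting. They wrote GTD2 as a game between value weights and a dual variable, or *critic*, and added noise to both gradients. Off-policy methods have since moved to much richer critics, such as kernel machines and neural networks [Dai et al., 2018; Feng et al., 2019; Uehara et al., 2020; Jiang and Huang, 2020]. The critic is discarded after training. This raises the question of what privacy must pay for variables that are optimized but never released.

We show that such variables cost no more than their online regret over as many rounds as there are released numbers. For $n$ released numbers, the exponential mechanism [McSherry and Talwar, 2007] has error of order $n\,\mathrm{Reg}(1)/(m\varepsilon)$. Apart from the dependence on $\delta$, we replace $n\,\mathrm{Reg}(1)$ by $\mathrm{Reg}(n)$. The numerator becomes $\sqrt n$ for a kernel critic, $\sqrt{n\log K}$ for $K$ arbitrary critics, and $n^{1-1/q}$ for Lipschitz critics on a $q$-dimensional state space with $q\ge3$. The value function may itself have far more than $n$ parameters.

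Two lines of earlier work are closest. The first concerns private saddle-point problems. Boob and Guzmán [2024], Zhang et al. [2022] and Bassily et al. [2023, 2024] treat Euclidean and $\ell_r$ geometries with $r\le2$. They release both players, and their bounds involve the larger dimension. Zhang et al. list such a bound next to a lower bound involving only the primal dimension. Their method localizes one player at a time, so the Euclidean case of our population bound, with the whole primal variable released, should be regarded as largely implicit in their work. An inner variable is also kept hidden by Zhou and Bassily [2024] for finitely many groups, and by Lowy and Liu [2025] for smooth, strongly convex inner problems. Our theorem covers arbitrary geometries, nonparametric critics and hidden primal variables together.

The second line is the regularized exponential mechanism of Gopi et al. [2022, 2023], on which our algorithm is modeled. Their analysis requires the objectives of adjacent data sets to differ by a function with a small Lipschitz constant. Maximizing over a critic destroys this property. We replace it with two three-point inequalities, one for each player, which survive both maximization and minimization. Online learnability is already known to characterize which binary classes can be learned privately [Alon et al., 2019; Bun et al., 2020]. The connection here is quantitative and has a different proof.

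Sections 2 and 3 give background, and Section 4 describes the algorithms. Sections 5 and 6 analyze privacy and utility. Section 7 contains the lower bounds, and Section 8 discusses what remains open.

## 2 Background: Off-Policy Evaluation

Consider a Markov decision process with a finite state set $\mathcal S$, a discount factor $\gamma\in[0,1]$ and rewards in $[-1,1]$. A trajectory $x=\{(S_t,A_t,R_t,S_{t+1})\}_{t<\tau}$ is generated by a behavior policy $\pi_b$. We want the value function $V^\pi$ of a target policy $\pi$. The ratios $\rho_t=\pi(S_t,A_t)/\pi_b(S_t,A_t)$ are at most $\bar\rho$, where $\bar\rho\ge1$.

Let $\mathcal V$ (value functions) and $\mathcal W$ (critics) be closed convex classes of functions from $\mathcal S$ to $[-1,1]$. Value functions vanish at terminal states. For weights $c_t\ge0$ with $\sum_tc_t\le1$, and for $\nu\in\{0,1\}$, put
$$
\ell(v,w;x)=\sum_{t<\tau}c_t\Big[\rho_t\,w(S_t)\big(R_t+\gamma v(S_{t+1})-v(S_t)\big)-\tfrac\nu2w(S_t)^2\Big]. \tag{2.1}
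$$
The goal is to minimize $\max_w\mathbf E\,\ell(v,w;x)$ over $v$.

With linear classes, $c_t=1/\tau$ and $\nu=1$, this is the saddle-point form of GTD2 [Sutton et al., 2009; Liu et al., 2015] on bounded sets. With $c_t=(1-\gamma)\gamma^t$ and $\nu=0$, it is the state-value form of the objective of Uehara et al. [2020]. When $\nu=0$ the loss is linear in $w$, so a nonconvex critic class can be replaced by its closed convex hull without changing the objective.

We use only the following structure. All of our upper bounds apply to any loss that has it.

**Assumption 1.** The sets $\mathcal V$ and $\mathcal W$ are compact and convex, of arbitrary finite dimension. The loss $\ell$ is bounded and measurable, convex in $v$, and concave in $w$. Each $K\in\{\mathcal V,\mathcal W\}$ carries a uniformly bounded family $\mathcal G_K$ of affine functions, closed under negation. For every possible record $x$, the loss is 1-Lipschitz in each argument for the seminorm
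$$\|u-u'\|=\sup_{g\in\mathcal G_K}\big(g(u)-g(u')\big).$$

Any norm arises this way, by taking $\mathcal G_K$ to be the dual unit ball. The loss (2.1) satisfies Assumption 1 with $\mathcal G_K=\{f\mapsto\pm4\bar\rho f(s):s\in\mathcal S\}$.

**Definition 1 (Regret).** A nondecreasing function $\mathrm{Reg}_K$ is a regret bound for $K$ if the following holds for each $T$. Some deterministic learner, which chooses $\hat u_t\in K$ after seeing $g_1,\dots,g_{t-1}$, satisfies
$$\max_{u\in K}\sum_t\big(g_t(u)-g_t(\hat u_t)\big)\le\mathrm{Reg}_K(T)$$
on every sequence of at most $T$ functions from $\mathcal G_K$. We write $\mathrm{Reg}=\mathrm{Reg}_{\mathcal V}+\mathrm{Reg}_{\mathcal W}$ and assume that it is positive.

The published object is $\theta=\Pi v$, for a public affine map $\Pi:\mathcal V\to\mathbb R^n$. It can be the full weight vector of a linear value function, some of its coefficients, or the average values of $n$ subpopulations. Let $\Theta=\Pi\mathcal V$. Passing to its affine hull can only reduce $n$, so we assume that $\Theta$ has nonempty interior. Define the empirical and population *profiles*
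$$
\widehat\Lambda(\theta)=\min_{v:\,\Pi v=\theta}\ \max_w\frac1m\sum_{i=1}^m\ell(v,w;x_i),\qquad
\Lambda(\theta)=\min_{v:\,\Pi v=\theta}\ \max_w\mathbf E\,\ell(v,w;x).
$$
We measure error by $\widehat{\mathrm{Gap}}(\theta)=\widehat\Lambda(\theta)-\min\widehat\Lambda$ and $\mathrm{Gap}(\theta)=\Lambda(\theta)-\min\Lambda$. A gap of $\alpha$ means that the released numbers are exactly those of some $\alpha$-optimal value function. When $\Pi$ is injective, the gap is the usual excess loss.

## 3 Background: Differential Privacy

A data set $d=(x_1,\dots,x_m)$ holds one trajectory per person. The policies, the function classes and $\Pi$ are public.

**Definition 2 (Differential Privacy).** Two data sets are adjacent if one is obtained from the other by replacing a single trajectory. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if, for all adjacent $d,d'$ and all events $E$,
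$$\Pr(\mathcal M(d)\in E)\le e^\varepsilon\Pr(\mathcal M(d')\in E)+\delta.$$

We use two standard facts [Dwork and Roth, 2014]. First, adaptively running $(\varepsilon,\delta)$-private mechanisms on disjoint batches is $(\varepsilon,\delta)$-private. Second, for data sets that differ in $k$ records, the inequality above holds with $k\varepsilon$ and $\delta(e^{k\varepsilon}-1)/(e^\varepsilon-1)$ in place of $\varepsilon$ and $\delta$.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and
$$
p=\log(e/\delta),\qquad T=\lceil n/p\rceil,\qquad \kappa=\frac{4p}{\varepsilon},\qquad \beta=\frac{\varepsilon T}{8\,\mathrm{Reg}(T)}. \tag{3.1}
$$

## 4 Differentially Private Off-Policy Evaluation Algorithms

Our method has three steps. It regularizes both players, optimizes exactly over everything that will stay hidden, and then samples $\theta$ from the resulting profile. The regularizers come from the regret bounds.

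**Lemma 1.** *For $K\in\{\mathcal V,\mathcal W\}$ and every integer $N\ge1$, there is a lower semicontinuous convex function $r=r^K_N:K\to[0,\mathrm{Reg}_K(N)]$ such that, for all $u_0,u_1\in K$ and $\eta\in(0,\frac12]$,*
$$
r\big((1-\eta)u_0+\eta u_1\big)\le(1-\eta)r(u_0)+\eta r(u_1)-\eta\Big(\|u_0-u_1\|-\frac{2\,\mathrm{Reg}_K(N)}{N}\Big). \tag{4.1}
$$

This is a single-scale version of the martingale construction of Pisier [1975], which Srebro et al. [2011] brought to online learning. Working at a single scale lets us handle classes whose regret grows faster than $\sqrt N$. We abbreviate $r_N(v,w)=r^{\mathcal V}_N(v)-r_N^{\mathcal W}(w)$.

For a bounded function $F(v,w)$ that is lower semicontinuous in $v$, define
$$
U_F(\theta)=\min_{v:\,\Pi v=\theta}\ \sup_wF(v,w),\qquad Z_F=\int_\Theta e^{-\beta U_F(\theta)}\,d\theta .
$$
By compactness, $U_F$ is lower semicontinuous. Let $P_F$ be the law on $\Theta$ with density $e^{-\beta U_F}/Z_F$.

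> **Algorithm 1: Profile Sampling**
>
> **Input:** a data set $d$, and a public convex-concave term $Q(v,w)$, which is zero by default. The term $Q$ is bounded, lower semicontinuous in $v$, and upper semicontinuous in $w$.
>
> 1. Set $F_d=\sum_i\ell(\cdot,\cdot\,;x_i)+\kappa\,r_T+Q$.
> 2. Output $\hat\theta\sim P_{F_d}$.

To control the population gap, we run Algorithm 1 in phases, following the localization scheme of Feldman et al. [2020] and Zhang et al. [2022]. By John's theorem, we may choose affine coordinates in which $\Theta$ contains the Euclidean unit ball and lies in the concentric ball of radius $n$. Put
$$
J=\lceil\log_2(n^2m^3)\rceil,\qquad M=\lfloor m/J\rfloor,\qquad \alpha=\frac{15\,\mathrm{Reg}(M)+12p\,\mathrm{Reg}(T)/\varepsilon}{M}.
$$

> **Algorithm 2: Phased Profile Sampling**
>
> **Input:** a data set with $m\ge\max(2,J)$ trajectories.
>
> 1. Form $J$ disjoint batches of size $M$, and set $\theta_0=0$.
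> 2. For $j=1,\dots,J$, let $\mu_j=2^j\alpha/n^2$. Obtain $\theta_j$ by running Algorithm 1 on batch $j$ with $Q=M\mu_j\|\Pi v-\theta_{j-1}\|_2^2+4r_M$.
> 3. Output $(1-1/m)\theta_J$.

**Remark 1.** The proofs use the regret bounds only through the conclusion of Lemma 1, so familiar regularizers can be substituted. Suppose that $\psi:K\to[0,B^2]$ is continuous and 1-strongly convex for the seminorm. Then $r=\sqrt N\psi/B$ satisfies that conclusion with $B\sqrt N$ in place of $\mathrm{Reg}_K(N)$. Algorithm 1 then samples an $n$-dimensional log-concave density, which is evaluated by solving an explicit convex-concave program.

## 5 Privacy Analysis

**Theorem 1.** *Under Assumption 1, Algorithms 1 and 2 are $(\varepsilon,\delta)$-differentially private.*

The full proof is in Appendix A, and we outline it here. The usual analysis of the exponential mechanism does not apply, because one trajectory can change $\beta U_{F_d}$ by far more than $\varepsilon$. Instead, we write $F_d$ as a convex combination of $F_{d'}$ and a third function, obtained by extrapolating far beyond $d$. This third function need not be convex or concave. The following lemma asks for convexity only of the middle function.

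Say that $F$ is *$(c,N)$-regularized* if $F-c\,r_N$ is convex-concave.

**Lemma 2.** *Let $F$ be bounded, lower semicontinuous in $v$, and $(c,N)$-regularized. Let $g$ be $c$-Lipschitz in each argument, and let $\eta\in(0,\frac12]$. Put*
$$F^-=F-\eta g,\qquad F^+=F+(1-\eta)g,\qquad e_K=2\eta c\,\mathrm{Reg}_K(N)/N.$$
*Then*

*(a) $Z_F\ge e^{-\beta e_{\mathcal V}}\,Z_{F^-}^{1-\eta}Z_{F^+}^{\eta}$;*

*(b) $U_F(\theta)\ge(1-\eta)U_{F^-}(\theta)+\eta U_{F^+}(\theta)-e_{\mathcal W}$ for every $\theta\in\Theta$.*

The value regularizer gives (a), which controls the normalizing constant. The critic regularizer gives (b), which controls the unnormalized density. Together they imply
$$
P_{F_d}(E)\le e^{\varepsilon/2}\,P_{F_{d'}}(E)^{1-\varepsilon/(2p)}, \tag{5.1}
$$
and Theorem 1 follows. Part (a) applies the Prékopa–Leindler inequality in the manner of the concentration proofs of Maurey [1991] and Bobkov and Ledoux [2000]. Only $\theta$ is integrated, so the dimensions of $v$ and $w$ never appear.

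## 6 Utility Analysis

We begin with a bound that holds for every data set.

**Theorem 2.** *Under Assumption 1, Algorithm 1 with $Q=0$ satisfies*
$$
\mathbf E\,\widehat{\mathrm{Gap}}(\hat\theta)\le\frac{12\,p\;\mathrm{Reg}(\lceil n/p\rceil)}{m\varepsilon}.
$$

A small empirical gap does not by itself give a small population gap, because Assumption 1 does not imply dimension-free uniform convergence. However, Lemma 2 also shows that the hidden value function is stable. This gives the following guarantee for one phase.

**Lemma 3.** *Fix $\theta_0\in\Theta$ and $\mu>0$, and let $\theta^*$ minimize $\Lambda(\theta)+\mu\|\theta-\theta_0\|_2^2$. Run Algorithm 1 on $M$ i.i.d. trajectories with $Q=M\mu\|\Pi v-\theta_0\|_2^2+4r_M$. Then $\mu\,\mathbf E\|\hat\theta-\theta^*\|_2^2\le\alpha$.*

**Theorem 3.** *Under Assumption 1, with i.i.d. trajectories, the output $\hat\theta$ of Algorithm 2 satisfies*
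$$
\mathbf E\,\mathrm{Gap}(\hat\theta)\le90J^2\bigg[\underbrace{\frac{\mathrm{Reg}(m)}{m}}_{\text{term I}}+\underbrace{\frac{p\,\mathrm{Reg}(\lceil n/p\rceil)}{m\varepsilon}}_{\text{term II}}\bigg].
$$

The proofs are in Appendix B. Term I is the rate obtained without privacy by letting the two online learners play each other. Term II is the cost of privacy. For constant $\varepsilon$ and $n\le m$, term II is within a factor $O(p)$ of term I. In every such problem, one can therefore release as many numbers as there are individuals and lose only logarithmic factors against the non-private online rate.

Applying Theorem 3 once for each player, on separate halves of the data, bounds the expected duality gap, which is the sum of the two players' gaps. This extends the strong-gap guarantees of Bassily et al. [2023, 2024] to arbitrary pairs of norms.

We now return to the loss (2.1). Let $\mathcal V$ be the unit ball of linear functions of features with norm at most one, in any dimension, and let $n\ge p$. Table 1 lists the resulting bounds, up to constant factors.

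| Critic class | Regret against $f\mapsto\pm f(s)$ | Bound of Theorem 2, in units of $\bar\rho/(m\varepsilon)$ |
|---|---|---|
| Unit ball of a kernel bounded by 1 | $\sqrt T$ | $\sqrt{np}$ |
| Convex hull of $K\ge2$ functions | $\sqrt{2T\log K}$ | $\sqrt{np\log K}$ |
| 1-Lipschitz functions on $\mathcal S\subset[0,1]^q$, $q\ge3$ | $C_qT^{1-1/q}$ | $C_q\,n^{1-1/q}p^{1/q}$ |

*Table 1: The cost of privacy for three critic classes.*

The first two regret bounds are those of online gradient descent and exponential weights [Cesa-Bianchi and Lugosi, 2006]. The third follows from the chaining bound of Rakhlin et al. [2015], who also give regret bounds for norm-constrained neural networks that do not depend on width. No entry depends on $|\mathcal S|$ or on the smallest eigenvalue of any matrix.

## 7 Lower Bounds

Both results in this section use (2.1) with one-step trajectories, $\pi=\pi_b$, $c_0=1$ and $\nu=0$. The loss is then $w(S_0)(R_0-v(S_0))$. The proofs are in Appendix C.

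**All private algorithms.** The dimension of the critic does not affect our bound, but its richness has an unavoidable cost.

**Theorem 4.** *Let $s_1,\dots,s_n$ be the nonterminal states. Let $\mathcal V=\{v:\sum_jv(s_j)^2\le1\}$ and $\Pi v=(v(s_j))_j$. Suppose that the restriction of $\mathcal W$ to these states contains $\{-a,a\}^n$. Let $m\ge n^{3/2}/\varepsilon$ be a multiple of $n$, and let $\delta\le\varepsilon/8$. Then every $(\varepsilon,\delta)$-differentially private algorithm has, on some data set,*
$$\mathbf E\,\widehat{\mathrm{Gap}}(\hat\theta)\ge\frac{an}{16\,m\varepsilon}.$$

Orthonormal critic features give $a=n^{-1/2}$. Lipschitz critics on a regular grid of $n$ points give $a=\frac12n^{-1/q}$. The first and third rows of Table 1 are therefore optimal, apart from their dependence on $\delta$.

**Gradient perturbation.** Consider any method that adaptively chooses $N$ feasible pairs of value weights and critic weights. For each pair, it receives the unclipped primal-dual gradient of a sampled trajectory, plus $\mathcal N(0,\sigma^2I)$ noise. Its output may be any function of these replies.

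**Theorem 5.** *Let $D\ge160N^2/\sigma^4$. There is a problem with $n=1$ and a linear critic with $D$-dimensional unit features such that every method of this kind has $\mathbf E\,\widehat{\mathrm{Gap}}\ge\frac12$ on some data set.*

The noise calibration of Xie et al. [2019] gives $N/\sigma^2=O(m^2\varepsilon^2)$. With that calibration, a critic of dimension of order $(m\varepsilon)^4$ defeats every choice of step sizes and number of iterations. On the same problem, Theorem 2 gives error at most $96p/(m\varepsilon)$ for every $D$.

## 8 Discussion and Conclusion

We have bounded the cost of privacy in any Lipschitz convex-concave problem by the players' regret, over a number of rounds set by the size of the release. For off-policy evaluation, this allows nonparametric critics, with rates that are optimal in $n$, $m$ and $\varepsilon$ for the standard classes of Section 7.

Several questions remain. Our upper bound uses regret and our lower bound uses shattering, and these do not agree for every class. We do not know whether a non-sequential complexity can replace regret. We have not optimized the dependence on $\bar\rho$ or the factor $J^2$. Finally, the analysis assumes exact optimization and sampling, and we make no claim about running time. A first-order method with the same guarantee would be useful in practice.

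# Appendix

## A Proofs in Privacy Analysis

The seminorms of Assumption 1 are continuous, because $K$ is finite-dimensional and $\mathcal G_K$ is uniformly bounded on $K$. Hence every function that is Lipschitz in each argument is continuous.

### A.1 Proof of Lemma 1

Write $R=\mathrm{Reg}_K(N)$ and $\lambda=R/N$. Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs.

A *marked martingale from $u$* is a finite sequence $X_0=u$, $X_t=X_{t-1}+\zeta_tb_t\in K$ for $t\le k$, in which some steps are marked with a function $g_t\in\mathcal G_K$. The vector $b_t$, the decision to mark step $t$, and the mark $g_t$ are all functions of $\zeta_1,\dots,\zeta_{t-1}$. The payoff is
$$\sum_{t\text{ marked}}\big[g_t(X_{t-1}+b_t)-g_t(X_{t-1})-\lambda\big].$$
Let $B(u)$ be the supremum of the expected payoff over marked martingales from $u$. The empty martingale shows that $B\ge0$.

We claim that $B\le R$. Since $g_t$ is affine and $X$ is a martingale, at a marked step
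$$\mathbf E[\zeta_tg_t(X_k)\mid\zeta_{<t}]=\mathbf E[\zeta_tg_t(X_t)\mid\zeta_{<t}]=g_t(X_{t-1}+b_t)-g_t(X_{t-1}).$$
Feed the functions $\zeta_tg_t$ from the marked steps to the learner of Definition 1, restarting it after every $N$ of them. If $k'$ steps are marked, then
$$\sum_{t\text{ marked}}\zeta_t\big(g_t(X_k)-g_t(\hat u_t)\big)\le R\lceil k'/N\rceil\le R+\lambda k'.$$
The prediction $\hat u_t$ is determined by $\zeta_{<t}$, so each term $\zeta_tg_t(\hat u_t)$ has conditional mean zero. Taking expectations proves the claim.

Now start at $\bar u=(u_0+u_1)/2$, take one step to $u_0$ or $u_1$, and continue with arbitrary marked martingales from those points. The first step may be left unmarked or given any mark. Hence
$$B(\bar u)\ge\tfrac12B(u_0)+\tfrac12B(u_1)+\max\big\{0,\ \tfrac12\|u_0-u_1\|-\lambda\big\}.$$
Thus $r=R-B$ is bounded and midpoint convex, and therefore convex. Since $(1-\eta)u_0+\eta u_1=(1-2\eta)u_0+2\eta\bar u$, convexity and the last display give (4.1).

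Finally, replace $r$ by its lower semicontinuous envelope. This preserves the range and convexity. It also preserves (4.1), because the seminorm is continuous. ∎

### A.2 Proof of Lemma 2

We use the Prékopa–Leindler inequality [see Gardner, 2002]. It states that if measurable functions $f,f_0,f_1\ge0$ on $\mathbb R^n$ satisfy $f((1-\eta)\theta_0+\eta\theta_1)\ge f_0(\theta_0)^{1-\eta}f_1(\theta_1)^\eta$ for all $\theta_0,\theta_1$, then $\int f\ge(\int f_0)^{1-\eta}(\int f_1)^\eta$.

(a) Fix $v_0,v_1,w$, and put $v_\eta=(1-\eta)v_0+\eta v_1$. Since $F$ is $(c,N)$-regularized, (4.1) gives
$$F(v_\eta,w)\le(1-\eta)F(v_0,w)+\eta F(v_1,w)-\eta c\|v_0-v_1\|+e_{\mathcal V}.$$
By the definition of $F^\pm$,
$$
\begin{aligned}
(1-\eta)F(v_0,w)+\eta F(v_1,w)={}&(1-\eta)F^-(v_0,w)+\eta F^+(v_1,w)\\
&+\eta(1-\eta)\big[g(v_0,w)-g(v_1,w)\big].
\end{aligned}
$$
The last term is at most $\eta c\|v_0-v_1\|$. Therefore
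$$F(v_\eta,w)\le(1-\eta)F^-(v_0,w)+\eta F^+(v_1,w)+e_{\mathcal V}.$$
Take the supremum over $w$, and then minimize over $\Pi v_0=\theta_0$ and $\Pi v_1=\theta_1$. Since $\Pi$ is affine,
$$U_F\big((1-\eta)\theta_0+\eta\theta_1\big)\le(1-\eta)U_{F^-}(\theta_0)+\eta U_{F^+}(\theta_1)+e_{\mathcal V}.$$
Now apply the Prékopa–Leindler inequality to $f=e^{\beta e_{\mathcal V}-\beta U_F}$, $f_0=e^{-\beta U_{F^-}}$ and $f_1=e^{-\beta U_{F^+}}$, each extended by zero outside $\Theta$.

(b) The same computation in the concave variable gives, for all $v,w_0,w_1$,
$$F\big(v,(1-\eta)w_0+\eta w_1\big)\ge(1-\eta)F^-(v,w_0)+\eta F^+(v,w_1)-e_{\mathcal W}.$$
Taking suprema over $w_0$ and $w_1$ separately yields
$$\sup_wF(v,w)\ge(1-\eta)\sup_wF^-(v,w)+\eta\sup_wF^+(v,w)-e_{\mathcal W}.$$
If $\Pi v=\theta$, the two suprema on the right are at least $U_{F^-}(\theta)$ and $U_{F^+}(\theta)$. Minimizing the left side over such $v$ proves (b). ∎

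### A.3 Proof of Theorem 1

Let $d,d'$ be adjacent. Put $\eta=\varepsilon/(2p)\le\frac12$, $F=F_d$ and $g=(F_d-F_{d'})/\eta$. The difference $F_d-F_{d'}$ is a difference of two losses, so $g$ is Lipschitz in each argument with constant $2/\eta=\kappa$. Moreover, $F$ is $(\kappa,T)$-regularized and $F^-=F_{d'}$. By (3.1),
$$\beta(e_{\mathcal V}+e_{\mathcal W})=4\beta\,\mathrm{Reg}(T)/T=\varepsilon/2.$$
The two parts of Lemma 2 give the pointwise inequality
$$\frac{e^{-\beta U_F}}{Z_F}\le e^{\varepsilon/2}\Big(\frac{e^{-\beta U_{F^-}}}{Z_{F^-}}\Big)^{1-\eta}\Big(\frac{e^{-\beta U_{F^+}}}{Z_{F^+}}\Big)^{\eta}.$$
Integrate over an event $E$, apply Hölder's inequality, and use $P_{F^+}(E)\le1$. This proves (5.1).

If $P_{F_{d'}}(E)\ge e^{-p}$, the right side of (5.1) is at most $e^\varepsilon P_{F_{d'}}(E)$. Otherwise, it is at most $e^{\varepsilon-p}\le\delta$. So Algorithm 1 is private.

Algorithm 2 runs Algorithm 1 on disjoint batches, with terms $Q$ that depend only on earlier outputs. It is therefore private as well. ∎

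## B Proofs in Utility Analysis

We first recall a standard estimate [cf. Kalai and Vempala, 2006]. If $F$ is convex in $v$, then $U=U_F$ is convex, and
$$\mathbf E_{\theta\sim P_F}U(\theta)-\min U\le\frac n\beta\le\frac{8p\,\mathrm{Reg}(T)}{\varepsilon}. \tag{B.1}$$
To see this, let $\theta^\circ$ minimize $U$, and put $I(b)=\int_\Theta e^{-b(U-\min U)}$. A change of variables gives
$$b^nI(b)=\int_{b(\Theta-\theta^\circ)}\exp\big(-b[U(\theta^\circ+y/b)-U(\theta^\circ)]\big)\,dy.$$
By convexity, both the domain and the integrand are nondecreasing in $b$. The derivative of $n\log b+\log I(b)$ at $b=\beta$ is therefore nonnegative, which is the first inequality. The second follows from (3.1).

### B.1 Proof of Theorem 2

The function $U_{F_d}-m\widehat\Lambda$ takes values in $[-\kappa\,\mathrm{Reg}_{\mathcal W}(T),\ \kappa\,\mathrm{Reg}_{\mathcal V}(T)]$. By (B.1),
$$m\,\mathbf E\,\widehat{\mathrm{Gap}}(\hat\theta)\le\frac{8p\,\mathrm{Reg}(T)}\varepsilon+\kappa\,\mathrm{Reg}(T)=\frac{12p\,\mathrm{Reg}(T)}{\varepsilon}.$$
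∎

### B.2 Proof of Lemma 3

Put $h(\theta)=\mu\|\theta-\theta_0\|_2^2$ and $L(v,w)=\mathbf E\,\ell(v,w;x)$. Then
$$F_d(v,w)=\sum_{i=1}^M\ell(v,w;x_i)+Mh(\Pi v)+R_{\mathcal V}(v)-R_{\mathcal W}(w),$$
where $R_K=\kappa r_T^K+4r^K_M\ge0$. The suprema $\bar R_K$ of these functions satisfy
$$\bar R_{\mathcal V}+\bar R_{\mathcal W}\le\kappa\,\mathrm{Reg}(T)+4\,\mathrm{Reg}(M).$$

By the minimax theorem, $L(v,w)+h(\Pi v)$ has a saddle point $(v^*,w^*)$. Call its value $\mathrm{val}$. We have $\Pi v^*=\theta^*$. Since $v^*$ minimizes $L(\cdot,w^*)+h(\Pi\,\cdot)$ and $h$ is quadratic,
$$L(v,w^*)+h(\Pi v)\ge\mathrm{val}+\mu\|\Pi v-\theta^*\|_2^2\quad\text{for all }v. \tag{B.2}$$

Let $\hat v_d$ attain the minimum that defines $U_{F_d}(\hat\theta)$, where $\hat\theta\sim P_{F_d}$. Let $\hat w_d$ maximize $F_d(v^*,\cdot)$. Both sets of optimizers are nonempty, compact and convex. We take the element of least Euclidean norm, which is a measurable choice.

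*Step 1: the hidden value function is stable.* Let $d,d'$ be adjacent, and let $\varphi:\mathcal V\to\mathbb R$ be 1-Lipschitz. The function $F=(F_d+F_{d'})/2$ is $(4,M)$-regularized. We apply Lemma 2 twice with $\eta=\frac12$, so that $e_K=4\,\mathrm{Reg}_K(M)/M$.

Use part (a) with $g=F_{d'}-F_d+2\varphi$. Use part (b) with $g=F_{d'}-F_d$, followed by the Cauchy–Schwarz inequality. The results are
$$e^{-2\beta e_{\mathcal V}}\,Z_{F_d-\varphi}\,Z_{F_{d'}+\varphi}\le Z_F^2\le e^{2\beta e_{\mathcal W}}\,Z_{F_d}\,Z_{F_{d'}}.$$
Since $U_{F_d-\varphi}(\hat\theta)\le U_{F_d}(\hat\theta)-\varphi(\hat v_d)$, Jensen's inequality gives $Z_{F_d-\varphi}/Z_{F_d}\ge e^{\beta\mathbf E\varphi(\hat v_d)}$. In the same way, $Z_{F_{d'}+\varphi}/Z_{F_{d'}}\ge e^{-\beta\mathbf E\varphi(\hat v_{d'})}$. Hence
$$\mathbf E\varphi(\hat v_d)-\mathbf E\varphi(\hat v_{d'})\le8\,\mathrm{Reg}(M)/M. \tag{B.3}$$

*Step 2: the critic's response to $v^*$ is stable.* Write $\Phi=F_d(v^*,\cdot)$ and $\Phi'=F_{d'}(v^*,\cdot)$. Let $w=\hat w_d$ and $w'=\hat w_{d'}$, with midpoint $\bar w$. The difference $\Phi'-\Phi$ is 2-Lipschitz. By optimality and (4.1),
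$$
\begin{aligned}
\Phi(w)+\Phi'(w')&\ge(\Phi+\Phi')(\bar w)\\
&\ge\tfrac12(\Phi+\Phi')(w)+\tfrac12(\Phi+\Phi')(w')+4\|w-w'\|-8\,\mathrm{Reg}(M)/M\\
&\ge\Phi(w)+\Phi'(w')+3\|w-w'\|-8\,\mathrm{Reg}(M)/M.
\end{aligned}
$$
Therefore
$$\|\hat w_d-\hat w_{d'}\|\le3\,\mathrm{Reg}(M)/M. \tag{B.4}$$

*Step 3: generalization.* We use the exchange argument of Bousquet and Elisseeff [2002]. Let $d^{(i)}$ be $d$ with $x_i$ replaced by an independent copy. Then $d^{(i)}$ has the law of $d$ and is independent of $x_i$, so
$$\mathbf E\,\ell(\hat v_{d^{(i)}},w^*;x_i)=\mathbf EL(\hat v_d,w^*),\qquad \mathbf E\,\ell(v^*,\hat w_{d^{(i)}};x_i)=\mathbf EL(v^*,\hat w_d).$$
Apply (B.3) with $\varphi=\ell(\cdot,w^*;x_i)$, apply (B.4), and sum over $i$. This gives
$$
\begin{aligned}
\mathbf E\sum_i\ell(\hat v_d,w^*;x_i)&\ge M\,\mathbf EL(\hat v_d,w^*)-8\,\mathrm{Reg}(M),\\
\mathbf E\sum_i\ell(v^*,\hat w_d;x_i)&\le M\max_wL(v^*,w)+3\,\mathrm{Reg}(M).
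\end{aligned}
$$

*Step 4: conclusion.* We have $U_{F_d}(\hat\theta)\ge F_d(\hat v_d,w^*)$. By Step 3 and (B.2),
$$\mathbf EU_{F_d}(\hat\theta)\ge M\,\mathrm{val}+M\mu\,\mathbf E\|\hat\theta-\theta^*\|_2^2-8\,\mathrm{Reg}(M)-\bar R_{\mathcal W}.$$
We also have $\min U_{F_d}\le F_d(v^*,\hat w_d)$. By Step 3 and (B.1),
$$\mathbf EU_{F_d}(\hat\theta)\le M\,\mathrm{val}+3\,\mathrm{Reg}(M)+\bar R_{\mathcal V}+8p\,\mathrm{Reg}(T)/\varepsilon.$$
Comparing the two bounds gives $M\mu\,\mathbf E\|\hat\theta-\theta^*\|_2^2\le M\alpha$. ∎

### B.3 Proof of Theorem 3

Let $\theta_0^*$ minimize $\Lambda$, and put $\mu_0=\alpha/n^2$. For $j\ge1$, let $\theta_j^*$ minimize $\Lambda+\mu_j\|\cdot-\theta_{j-1}\|_2^2$. Then
$$\mu_j\,\mathbf E\|\theta_j-\theta_j^*\|_2^2\le\alpha\qquad(0\le j\le J).$$
For $j=0$, this holds because $\|\theta_0^*\|_2\le n$. For $j\ge1$, it is Lemma 3 applied conditionally on the earlier phases.

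By the optimality of $\theta_j^*$,
$$\Lambda(\theta_j^*)\le\Lambda(\theta_{j-1}^*)+2\mu_{j-1}\|\theta_{j-1}^*-\theta_{j-1}\|_2^2.$$
Summing over $j$ gives $\mathbf E\,\mathrm{Gap}(\theta_J^*)\le2J\alpha$.

It remains to pass from $\theta_J^*$ to the output. Let $\Delta$ be the diameter of $\mathcal V$ in its seminorm. Any two values of $\Lambda$ differ by at most $\Delta$. Inequality (4.1) with $N=M$ and $\eta=\frac12$ shows that $\Delta\le4\,\mathrm{Reg}(M)$.

By Markov's inequality, $\|\theta_J-\theta_J^*\|_2\le1/m$ except with probability $n^2m^22^{-J}\le1/m$. On this event,
$$(1-\tfrac1m)\theta_J=(1-\tfrac1m)\theta_J^*+\tfrac1m u\quad\text{for some }u\text{ with }\|u\|_2\le1.$$
Such a $u$ lies in $\Theta$, so convexity gives $\Lambda(\hat\theta)\le\Lambda(\theta^*_J)+\Delta/m$. Consequently
$$\mathbf E\,\mathrm{Gap}(\hat\theta)\le2J\alpha+2\Delta/m\le3J\alpha.$$
The theorem follows from $M\ge m/(2J)$ and $\mathrm{Reg}(M)\le\mathrm{Reg}(m)$. ∎

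## C Proofs of Lower Bounds

### C.1 Proof of Theorem 4

Let $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. For $\zeta\in\{\pm1\}^n$, form a data set with $m/n$ trajectories starting at each $s_j$. Give $k$ of them reward $\zeta_j$, and give the rest reward zero. Then
$$\widehat\Lambda(\theta)=\max_w\frac1m\sum_jw(s_j)\Big(k\zeta_j-\frac mn\theta_j\Big)\ge\frac am\sum_j\Big|k\zeta_j-\frac mn\theta_j\Big|.$$
The profile vanishes at $\theta=kn\zeta/m$, which is feasible because $m\ge n^{3/2}/\varepsilon$. So $\widehat{\mathrm{Gap}}=\widehat\Lambda$.

Fix $j$ and the signs other than $\zeta_j$. Let $p_+$ be the probability that $\hat\theta_j\le0$ when $\zeta_j=1$. Let $p_-$ be the probability that $\hat\theta_j>0$ when $\zeta_j=-1$. The two data sets differ in $k$ trajectories, so
$$1-p_+\le e\,p_-+(e-1)\delta/\varepsilon\le e\,p_-+\tfrac14.$$
Hence $p_++p_-\ge3/(4e)>1/4$.

For uniformly random $\zeta$, the $j$th absolute value is therefore at least $k$ with probability at least $1/8$. The expected gap, averaged over $\zeta$, is at least $akn/(8m)\ge an/(16m\varepsilon)$. ∎

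### C.2 Proof of Theorem 5

The nonterminal states are the unit vectors $u\in\{\pm D^{-1/2}\}^D$. Value functions are constants $\theta\in[-1,1]$ on these states. Critics are the functions $u\mapsto\langle\omega,u\rangle$ with $\|\omega\|_2\le1$.

Draw $u$ and $R\in\{\pm1\}$ uniformly. Let every trajectory start at $u$ and earn reward $R$. The loss is $\langle\omega,u\rangle(R-\theta)$, so $\widehat{\mathrm{Gap}}(\theta)=|R-\theta|$.

Put $\xi=(u,Ru)\in\mathbb R^{2D}$. Up to signs, the gradient at $(\theta,\omega)$ is $(\langle\omega,u\rangle,\ Ru-\theta u)$. After division by $\sigma$, each reply therefore has law $\mathcal N(A\xi,I)$, where the matrix $A$ is determined by the query and satisfies $A^\top A\preceq3\sigma^{-2}I$.

We next show that all $N$ replies can be simulated from one observation $Y\sim\mathcal N(\Gamma\xi,\Gamma I)$, with $\Gamma=4N/\sigma^2$. A similar Gaussian splitting appears in Smith and Thakurta [2022]. Suppose that, given the past, we hold $Y\sim\mathcal N(H\xi,H)$ with $H\succ A^\top A$. Set
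$$y=AH^{-1}Y+\mathcal N(0,\,I-AH^{-1}A^\top),\qquad Y'=Y-A^\top y.$$
Then $y\sim\mathcal N(A\xi,I)$ and $\mathrm{Cov}(Y,y)=A^\top$. So $Y'$ is independent of $y$ and has law $\mathcal N(H'\xi,H')$, where $H'=H-A^\top A$. We return $y$ and continue with $Y'$. Since $\Gamma>3N/\sigma^2$, this can be repeated $N$ times.

Let $P_R$ be the law of the original $Y$ given $R$, and let $P_0=\mathcal N(0,\Gamma I)$. With $u'$ an independent copy of $u$,
$$1+\chi^2(P_R\,\|\,P_0)=\mathbf E\,e^{2\Gamma\langle u,u'\rangle}=\cosh(2\Gamma/D)^D\le e^{2\Gamma^2/D}\le e^{1/5}<\tfrac54.$$
Each $P_R$ is thus within total variation distance $1/4$ of $P_0$, and $\mathrm{TV}(P_1,P_{-1})\le1/2$. Since $|1-\theta|+|1+\theta|\ge2$ for every $\theta$,
$$\mathbf E|R-\hat\theta|\ge1-\mathrm{TV}(P_1,P_{-1})\ge\tfrac12.$$
Some choice of $(u,R)$ attains at least this average. ∎
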